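\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Reg}{\mathrm{regret}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A Laminar Dichotomy for Online Learning and Matching\\ with Non-stationary Poisson Arrivals}
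\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An e-commerce platform with limited stock has to learn purchase probabilities while it sells, and its traffic changes over time. We determine for which product catalogs this costs only logarithmic regret against the best policy that knows the probabilities. Finitely many customer types arrive as Poisson processes whose rates are known, time-varying, and bounded above and away from zero. Each customer sees one of finitely many offers and may order a set of items from the catalog. The platform observes every order and may decline it. Call the catalog \emph{laminar} if no two items can be ordered together and also each without the other. On every laminar catalog, including that of the matching model of Boskovic, Chen, Kufel and Zhou, one algorithm has regret $O(\log T)$ over a horizon $T$, and replacing the rates by their time averages changes the optimal revenue by $O(1)$. No nondegeneracy is assumed. The constants depend on the offers, probabilities and rate bounds, but not on the stock. On every other catalog both statements fail. There is a one-parameter family of markets such that any algorithm, at almost every parameter, has regret $\Omega(\sqrt T)$ for infinitely many $T$, and averaging the rates can change the optimal revenue by $\Omega(\sqrt T)$.
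\end{abstract}

\noindent\textbf{Key words.} online algorithms, resource allocation, bandits with knapsacks, non-stationary arrivals, degeneracy, laminar families

\smallskip
\noindent\textbf{AMS subject classifications.} 90B05, 90C05, 90C40, 60G55

\section{Introduction}

An online marketplace decides what to show each visitor without knowing how likely she is to buy. Every sale uses stock that could have gone to a later visitor, and the mix of visitors changes during the day. The platform therefore has to estimate preferences, ration its stock and follow the traffic at the same time.

Boskovic, Chen, Kufel and Zhou \cite{BCKZ} approach this task by combining upper confidence bounds with gradient descent on dual prices. They handle non-stationary Poisson arrivals by cutting time into nearly stationary segments. Their guarantees concern a regularized dual objective, and their non-stationary bound keeps a term proportional to $\delta T$, where $\delta$ is the segmentation error. They also propose displaying several products at once as future work. Two questions lie behind their paper. How much revenue does it cost not to know the purchase probabilities? And when is a non-stationary problem equivalent to a stationary one?

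The usual linear programming (LP) benchmark is too coarse to answer either question. When the stock just matches the expected demand, the LP is degenerate, and its value can exceed the revenue of every policy by order $\sqrt T$. We therefore compare with the optimal policy itself.

We show that both questions are decided by one combinatorial property of the catalog, the family of item sets that customers can order. The catalog is \emph{laminar} if there are no two items that can be ordered together and also each without the other. We assume finitely many types and offers, known Poisson rates bounded above and away from zero, and that orders are observed and may be declined. Choice probabilities are arbitrary.
\begin{itemize}
\item If the catalog is laminar, one algorithm has regret $O(\log T)$ on every market, uniformly in the stock and the rate functions. The optimal revenue depends on the rates only through their totals, up to $O(1)$ (Theorem~\ref{thm:upper}). The constants depend on the market. The regret bound persists for unknown constant rates, and for a segmentation error $\delta$ below a market-dependent threshold, with no term in $\delta T$.
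\item If the catalog is not laminar, no algorithm has regret $o(\sqrt T)$ on every fixed market, and averaging the rates can change the optimal revenue by order $\sqrt T$ (Theorem~\ref{thm:lower}). The same algorithm as before has regret $O(\sqrt T)$ on every market (Corollary~\ref{cor:root}).
\end{itemize}
The model of \cite{BCKZ} is laminar. It stays laminar when several items are displayed, at any prices, as long as each customer buys at most one. It stops being laminar once she may also buy two of those items together.

The main step is an invariance theorem. On a laminar catalog, all policies whose plans are nearly optimal for their own realized demand pay nearly the same price for the randomness of that demand. We can therefore match the optimal policy without knowing what it does.

Section~\ref{sec:background} gives the model and earlier results. Section~\ref{sec:algorithm} presents the algorithm. Section~\ref{sec:laminar} treats laminar catalogs, and Section~\ref{sec:nonlaminar} treats all the others. Sections~\ref{sec:conclusion} and~\ref{sec:future} interpret the results and list open questions.

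\section{Background}\label{sec:background}

We describe the offline and online problems in turn, together with the work that we build on. Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Appendix~\ref{app:notation} lists the main symbols.

\subsection{Offline Problem}

There are $n$ items with stock $b\in\mathbb Z_+^n$, and $m$ customer types. A \emph{bundle} is a nonempty set of items, identified with its indicator vector. The \emph{catalog} $\cB$ is a nonempty set of bundles. Each type has a finite nonempty list of \emph{offers}, and an offer is a menu of bundles from $\cB$ with prices in $[0,1]$. A customer orders at most one bundle from the menu she sees. Her choice is independent of the past, with probabilities that depend arbitrarily on her type and the offer. In \cite{BCKZ}, the bundles are the single items, and an offer shows one item at its fixed price.

An \emph{action} $e$ for type $j$ consists of an offer and the set of bundles on its menu that the platform is willing to \emph{book}. Other orders are declined. A booked order is filled and paid for if all its items are in stock, and is lost otherwise. Let $\cE_j$ be the set of actions for type $j$, let $\cE$ be their disjoint union, and let $K=|\cE|$. Write $P_{ea}$ for the probability that action $e$ books bundle $a$, and $r_e$ for the expected price booked. Let $A$ be the matrix with columns $A_e=\sum_aP_{ea}a$.

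For stock $x\in\R^n$ and customer counts $\nu\in\R_+^m$, the offline problem is
\begin{equation}\label{eq:lp}
V(x,\nu)=\max_{y\in\cY(\nu)}\Phi(y;x),\qquad \Phi(y;x)=r\cdot y-\|(Ay-x)^+\|,
\end{equation}
where $\cY(\nu)=\{y\in\R_+^{\cE}:\sum_{e\in\cE_j}y_e=\nu_j\ \text{for all }j\}$ is the set of \emph{plans}. We need three standard facts.

\begin{lemma}\label{lem:lp}
\textup{(i)} $\Phi$ and $V$ are $1$-Lipschitz in $x$, and $(n+1)$-Lipschitz in $y$ and $\nu$ respectively.

\textup{(ii)} There is a finite set $\cL\subset[0,1]^n$ such that, for all $x$ and $\nu$,
\begin{equation}\label{eq:dual}
V(x,\nu)=\min_{\Lambda\in\cL}\Big\{\Lambda\cdot x+\sum_j\nu_j\max_{e\in\cE_j}(r_e-\Lambda\cdot A_e)\Big\}.
\end{equation}

\textup{(iii)} There is a constant $C$ such that, for all $x,\nu,\hat\nu$ and $y\in\cY(\hat\nu)$, some optimal plan $y^*$ for $(x,\nu)$ satisfies
\[
\|y-y^*\|\le C\big[(V(x,\nu)-\Phi(y;x))^++\|\hat\nu-\nu\|\big].
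\]
\end{lemma}

\begin{proof}
Part (i) follows from $r_e\le1$ and $\|A_e\|\le n$, after rescaling each type's part of a plan. For (ii), write $\|v^+\|=\max_{\Lambda\in[0,1]^n}\Lambda\cdot v$. The minimax theorem gives \eqref{eq:dual} with $[0,1]^n$ in place of $\cL$. The hyperplanes on which two actions tie cut the cube into finitely many polytopes, and the objective is affine on each. Take $\cL$ to be their vertices.

For (iii), the optimal plans are the $y\in\cY(\nu)$ with $r\cdot y-\Lambda\cdot(Ay-x)\ge V(x,\nu)$ for all $\Lambda\in\{0,1\}^n$. Only the right-hand side of this linear system depends on $(x,\nu)$. By Hoffman's theorem \cite{Hoffman}, the distance to the solution set of a feasible linear system is at most the largest violation times a constant that depends only on the matrix.
\end{proof}

\subsection{Online Stationary Problem}

Customers of type $j$ arrive during $[0,T]$ as a Poisson process of rate $\lambda_j$, independently across types. The horizon $T\ge2$ is an integer. At each time, a \emph{policy} has one action in force for each type, chosen from the past and a random seed. It observes all arrivals and orders, including orders that are declined or lost.

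\begin{definition}
Let $\Rev$ be the expected revenue of a policy. Let $\OPT$ be its supremum over all policies, which may use $P$ and the rates. The regret of a policy is $\Reg_T=\OPT-\Rev$.
\end{definition}

With unknown $P$, this is a contextual form of bandits with knapsacks, whose worst-case regret is of order $\sqrt T$ up to logarithms \cite{BKS,AD}. Logarithmic bounds with random consumption are known under nondegeneracy or best-arm conditions on the LP \cite{FJ,LSY,SS}. Sankararaman and Slivkins \cite{SS} also prove $\Omega(\sqrt T)$ lower bounds, using pairs of nearby instances chosen for the given horizon. A bound of that kind does not by itself exclude logarithmic regret on every fixed instance. For ordinary bandits, logarithmic regret on every instance is attainable and optimal in order \cite{LR}.

When each request is seen before the decision, constant regret is possible without nondegeneracy \cite{BW,VB}. Customer choice is harder, even with known $P$. Jasin and Kumar \cite{JK} obtain constant regret for nondegenerate LPs, and Vera, Banerjee and Gurvich \cite{VBG} remove that assumption in restricted models. The closest recent result is by Li, Wang and Zhang \cite{LWZ}. They obtain constant regret against the optimal policy, uniformly in the stock, for a known multinomial logit model on any network. They also observe that two optimal plans can differ in revenue by order $\sqrt T$ because their demands have different variances. Our choice model is arbitrary and unknown, and we ask which networks permit a small regret.

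\subsection{Online Non-stationary Problem}

From now on, the rates are measurable functions $\lambda_j:[0,T]\to[\lmin,\lmax]$ with $\lmin>0$. Policies and regret are defined as before. We write $\nu_t=(\int_t^T\lambda_j)_{j\le m}$ for the expected remaining arrivals. Some lower bound on the rates is needed for learning. If a high-paying type appears only after time $T/2$, the platform cannot learn whether to save stock for it, and the regret can be linear.

A \emph{market} consists of the catalog, the types, the offers, the probabilities $P$ and the bounds $\lmin,\lmax$. Unless we say otherwise, constants depend only on the market, and $C$ may change from line to line. A \emph{learning algorithm} chooses a policy from all the data except $P$. A \emph{scaling} of a market is a sequence of problems with $b=\lfloor\beta T\rfloor$ and $\lambda_j(t)=\lambda_j^0(t/T)$, for fixed $\beta$ and $\lambda^0$.

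For general non-stationary arrivals and unknown $P$, the guarantees of \cite{CMSW,ZQC} are a constant fraction of the optimum minus a learning term. Li and Zhang \cite{LZ} obtain constant regret from suitable forecasts of the arrivals, with known deterministic consumption.

\section{Online Learning Algorithm}\label{sec:algorithm}

We split the revenue of a policy into a term that depends only on the noise in its demand and a term that measures the quality of its plan. We then give an algorithm that makes the second term small on any catalog.

\subsection{Mathematical Formulation}

Fix a policy. For $e\in\cE_j$, let $Y_e=\int_0^T\lambda_j(t)\one\{e\text{ is in force at }t\}\,dt$. Then $Y\in\cY(\nu_0)$ is the plan that the policy actually followed. Let $D_t$ be the sum of the bundles booked by time $t$, and let $Z_t$ be $D_t$ minus its compensator. Write $D=D_T$ and $Z=Z_T=D-AY$, and put
\[
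g(z)=V(b-z,\nu_0).
\]

\begin{definition}
The \emph{planning loss} of the policy is $\ell=g(Z)-\Phi(Y;b-Z)\ge0$.
\end{definition}

\begin{lemma}\label{lem:rev}
Every policy has $\Rev\ge\E[g(Z)-\ell]$, with equality if it loses no booked order. Moreover, $\OPT$ is the supremum of $\E[g(Z)-\ell]$ over all policies.
\end{lemma}

\begin{proof}
We have $g(Z)-\ell=r\cdot Y-\|(D-b)^+\|$, and $\E[r\cdot Y]$ is the expected total price booked. A lost order contains an item $i$ of which at least $b_i$ units were booked earlier. It therefore raises $\|(D_t-b)^+\|$ by at least $1$, while its price is at most $1$. If no order is lost, then $D\le b$. Finally, any policy can decline the orders that it would lose, without changing its revenue.
\end{proof}

\subsection{Sales Processes}

A \emph{sales process of size $R$} on a family of bundles is a collection of counting processes $N_a(t)$, one per bundle, on a filtered probability space and a bounded time interval. We require that no two jump together, that they have bounded intensities, and that their compensators satisfy $\sum_aS_a(t)\le R$. Symbols without a time argument denote terminal values, and
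\[
D=\sum_aN_a\,a,\qquad Z=\sum_a(N_a-S_a)\,a.
\]
The orders booked by any policy form a sales process on $\cB$ of size $\|\nu_0\|$.

The next lemma splits off a part whose law does not depend on the process. It is a form of Meyer's time-change theorem (see \cite{BN}), and we include a direct proof.

\begin{lemma}\label{lem:split}
Take a sales process and constants $q_a\ge0$ and $R'\ge0$. On an extension of its probability space, there are random variables $\Pi_a$ and a sales process $(N'_a,S'_a)$ of size $R'$ with the following properties.
\begin{enumerate}
\item[\textup{(i)}] The $\Pi_a$ are independent Poisson variables with means $q_a$.
\item[\textup{(ii)}] Conditionally on any value of $\Pi$ of positive probability, $N'$ is a sales process with the same compensators $S'$.
\item[\textup{(iii)}] On the event that $S_a\ge q_a$ for all $a$ and $\sum_a(S_a-q_a)\le R'$, we have $N_a=\Pi_a+N'_a$ and $S_a=q_a+S'_a$.
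\end{enumerate}
Also, for $p\ge1$, a sales process of size $R\ge1$ satisfies
\begin{equation}\label{eq:moments}
\E\|Z\|^p\le C_{n,p}R^{p/2}.
\end{equation}
\end{lemma}

\begin{proof}
Append a time interval of length $\max_aq_a$. During it, use fresh independent Poisson processes to run each $N_a$ at rate $1$ for as long as $S_a(t)<q_a$. Let $N_a^\circ$ count the jumps of $N_a$ made while $S_a(t)\le q_a$, and let $\Pi_a$ be its terminal value. Its compensator $S_a^\circ(t)=\min(S_a(t),q_a)$ ends at $q_a$. Let $N'_a$ count the jumps of $N_a$ made while $S_a(t)>q_a$ and $\sum_{a'}(S_{a'}(t)-q_{a'})^+\le R'$. Then $N'$ has size $R'$, and (iii) holds.

Let $\pi(k;q)=\exp(-q)q^k/k!$, with $\pi(k;q)=0$ for $k<0$. For an integer vector $k$, set
\[
L_t=\prod_a\pi\big(k_a-N_a^\circ(t);\,q_a-S_a^\circ(t)\big).
\]
Since $\partial_q\pi(k;q)=\pi(k-1;q)-\pi(k;q)$, the process $L_t-L_0$ is a sum of integrals of bounded predictable processes against the $N_a^\circ-S_a^\circ$. Hence $L$ is a bounded martingale. Its terminal value is $\one\{\Pi=k\}$, so $\PP(\Pi=k)=L_0$, which is (i).

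The martingales $L$ and $N_a'-S_a'$ have finite variation and no common jumps. Their product is thus a local martingale. It is dominated by the integrable variable $N'_a+R'$, so it is a martingale. As $L_t/L_0$ is the density process of $\PP(\,\cdot\mid\Pi=k)$, this proves (ii).

For \eqref{eq:moments}, take every $q_a=R$. Then $N_a-S_a$ is a conditional expectation of $\Pi_a-R$. Apply Jensen's inequality and the moment bounds for a Poisson variable.
\end{proof}

\subsection{Algorithm Description}

The algorithm works in unit time slots. At the start of a slot, let $n_e$ be the number of customers who have received action $e$. Let $\hat P_{ea}$ be the empirical booking frequencies, and let $\hat r,\hat A,\hat\Phi$ be computed from them. The confidence radius is
\[
\rad_e=(n+1)|\cB|\min\Big\{1,\sqrt{\log(T(n_e+1))/n_e}\Big\}.
\]
If $n_e=0$, we take $\hat P_{ea}=0$ and read the minimum as $1$. The algorithm also uses a forecast $\hat\nu_t\in\R_+^m$ of $\nu_t$ and a tolerance $\delta_t\ge0$, both determined by the past.

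\begin{algorithm}[ht]
\caption{Optimistic Planning with Targeted Exploration}\label{alg}
\textbf{Input}: horizon $T$, stock $b$, offers, forecasts $(\hat\nu_t,\delta_t)$\\
\textbf{Output}: one action for each type in each slot
\begin{algorithmic}
\FOR{$t=0,\dots,T-1$}
\STATE Set $\tau=T-t$, $x_t=b-D_t$, and $w_e=\rad_e+\delta_t+\tau^{-1/4}$ for all $e$.
\STATE Find $y\in\cY(\hat\nu_t)$ maximizing $\hat\Phi(y;x_t)+w\cdot y$.
\STATE Find $e^*\in\cE$ maximizing $w_ey_e$.
\STATE During $(t,t+1]$, use $e^*$ for its own type.
\STATE For every other type $j$, use an action $e\in\cE_j$ maximizing $y_e$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each slot requires one LP with $K+n$ variables. In the model of \cite{BCKZ} we have $K=2mn$, while in general $K$ is exponential in the menu length. Optimistic planning comes from \cite{AD}. Following the largest coordinate, and charging each step against a hindsight LP, come from \cite{VB,VBG}. The action $e^*$ is the one that contributes most to the uncertainty of the plan. We will see that either it has been sampled only $O(\log T)$ times, or all the actions of the slot fit into one optimal hindsight plan.

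For a threshold $\delta_0>0$, define the expected number of poor forecasts by
\[
B=\E\,\#\{t:\ \|\hat\nu_t-\nu_t\|>\delta_t(T-t)\ \text{ or }\ \delta_t>\delta_0\}.
\]
It is bounded in each of the following cases.
\begin{enumerate}
\item[(F1)] The rates are known. Take $\hat\nu_t=\nu_t$ and $\delta_t=0$. Then $B=0$.
\item[(F2)] Approximate rates $\hat\lambda\ge0$ are known, with $\|\hat\lambda(t)-\lambda(t)\|\le\delta\le\delta_0$ for all $t$. A fine enough time segmentation of piecewise continuous rates provides these. Take $\hat\nu_t=\int_t^T\hat\lambda$ and $\delta_t=\delta$. Then $B=0$.
\item[(F3)] The rates are constant and unknown. For $t\ge1$, let $\hat\nu_t$ be $T-t$ times the empirical rates, and let $\delta_t=t^{-1/4}$. By the eighth moment, the forecast misses its tolerance with probability $O(t^{-2})$. Thus $B\le C+\delta_0^{-4}$.
\end{enumerate}

\subsection{Upper Bound of Planning Loss}

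\begin{theorem}\label{thm:loss}
For every market there are $C,\delta_0>0$ such that Algorithm~\ref{alg} satisfies $\E\ell\le C(\log T+B)$ for all $T$, $b$, rates and forecasts. If it is run with $\hat P=P$ and $\rad_e=0$, then $\E\ell\le C(1+B)$.
\end{theorem}

\begin{proof}
Let $u_t\in\R_+^{\cE}$ be the contribution of slot $t$ to $Y$. It has one nonzero entry per type, and that entry is at most $\lmax$. Define the hindsight stock
\[
\bar x_t=x_t-(Z_T-Z_t)=b-Z-A\sum_{t'<t}u_{t'}.
\]
Since $V(\bar x_T,0)=-\|(D-b)^+\|$, telescoping gives $\ell=\sum_t\ell_t$, where
\begin{align*}
\ell_t&=V(\bar x_t,\nu_t)-r\cdot u_t-V(\bar x_{t+1},\nu_{t+1})\\
&=V(\bar x_t,\nu_t)-\max\{\Phi(y';\bar x_t):y'\in\cY(\nu_t),\ y'\ge u_t\}.
\end{align*}
Every plan is within distance $2\|u_t\|$ of a plan that dominates $u_t$, so $0\le\ell_t\le C$. Also, $\ell_t=0$ if some optimal plan for $(\bar x_t,\nu_t)$ dominates $u_t$.

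We claim that for a small constant $\epsilon>0$, the following conditions imply $\ell_t=0$:
\begin{enumerate}
\item[(a)] $|\hat r_e-r_e|+\|\hat A_e-A_e\|\le\rad_e$ for all $e$;
\item[(b)] $\|\hat\nu_t-\nu_t\|\le\delta_t\tau$;
\item[(c)] $\|Z_T-Z_t\|\le\tau^{3/4}$;
\item[(d)] $w_{e^*}\le\epsilon$.
\end{enumerate}
Put $\mu=w_{e^*}y_{e^*}$ and $\omega=\delta_t+\tau^{-1/4}$, so that $\omega\le\epsilon$. If $\epsilon\le\lmin/2$, each entry of $\hat\nu_t$ lies in $[\lmin\tau/2,\,2\lmax\tau]$. The largest coordinate of $y$ within each type is then at least $c_0\tau$, where $c_0=\lmin/(2K)$. Consequently,
\begin{equation}\label{eq:mu}
c_0\tau^{3/4}\le c_0\omega\tau\le\mu\le\epsilon y_{e^*}\le2\epsilon\lmax\tau.
\end{equation}
By (a), $|\hat\Phi(y';x_t)-\Phi(y';x_t)|\le w\cdot y'$ for all $y'\ge0$. The choice of $y$ then gives
\[
V(x_t,\hat\nu_t)\le\hat\Phi(y;x_t)+w\cdot y\le\Phi(y;x_t)+2K\mu.
\]
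By (b), (c) and \eqref{eq:mu}, $\|\bar x_t-x_t\|+\|\hat\nu_t-\nu_t\|\le\omega\tau\le\mu/c_0$. Lemma~\ref{lem:lp}(i) and (iii) now give an optimal plan $y^*$ for $(\bar x_t,\nu_t)$ with $\|y^*-y\|\le C_1\mu$, where $C_1$ does not depend on $\epsilon$. For small $\epsilon$, \eqref{eq:mu} yields
\[
y^*_{e^*}\ge(1/\epsilon-C_1)\mu\ge c_0\tau^{3/4},\qquad
y^*_e\ge c_0\tau-2C_1\epsilon\lmax\tau\ge c_0\tau/2
\]
for each other action $e$ used in the slot. Since $\omega\le\epsilon$ forces $\tau\ge\epsilon^{-4}$, both bounds exceed $\lmax$ when $\epsilon$ is small. Thus $y^*\ge u_t$, which proves the claim.

Set $\delta_0=\epsilon/3$. It remains to count the slots in which a condition fails. By Hoeffding's inequality and a union bound over actions, bundles and sample sizes, (a) holds in all slots with probability at least $1-2K|\cB|/T^2$. By \eqref{eq:moments} with $p=8$, (c) fails with probability at most $C\tau^{-2}$, which is summable. The expected number of slots in which (b) fails or $\delta_t>\delta_0$ is $B$. At most $(3/\epsilon)^4$ slots have $\tau^{-1/4}>\epsilon/3$.

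In any other slot, the failure of (d) means that $\rad_{e^*}>\epsilon/3$. This implies $n_{e^*}\le k_0$ for some $k_0\le C\log T$. A slot in which $e$ is used increases $n_e$ with conditional probability at least $1-\exp(-\lmin)$. The expected number of such slots is therefore at most $K(k_0+1)/(1-\exp(-\lmin))$. When all radii are zero, there are none.
\end{proof}

\begin{corollary}\label{cor:root}
On every market, Algorithm~\ref{alg} with known rates has $\Reg_T\le C\sqrt T$.
\end{corollary}

\begin{proof}
Since $g$ is $1$-Lipschitz, \eqref{eq:moments} gives $|\E g(Z)-g(0)|\le C\sqrt T$ for every policy. Apply Lemma~\ref{lem:rev} and Theorem~\ref{thm:loss}.
\end{proof}

\section{Laminar Catalogs}\label{sec:laminar}

To improve on Corollary~\ref{cor:root}, we must compare $\E g(Z)$ across policies. This is where the catalog matters.

\begin{definition}
A catalog is \emph{laminar} if there are no distinct items $i,i'$ and three bundles whose intersections with $\{i,i'\}$ are $\{i\}$, $\{i'\}$ and $\{i,i'\}$. Equivalently, for any two items, the sets of bundles containing them are nested or disjoint.
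\end{definition}

Single items form a laminar catalog. So do nested quotas, in which a sale counts against an item, its seller and the whole platform. Another example is a tree network in which every itinerary ends at the root.

\subsection{Invariance of the Noise Term}

For $I\subseteq[n]$, let $\cB_I$ be the set of distinct nonempty intersections $a\cap I$ with $a\in\cB$. A subscript $I$ on a vector denotes restriction to $I$.

\begin{lemma}\label{lem:indep}
If $\cB$ is laminar, then the vectors in $\cB_I$ are linearly independent for every $I$.
\end{lemma}

\begin{proof}
Suppose not, and let $\mathcal C\subseteq\cB_I$ be the support of a nontrivial linear relation. Then $\mathcal C$ is laminar. Take a largest $a\in\mathcal C$, and an item $i\in a$ that lies in the fewest bundles of $\mathcal C$. For any $i'\in a$, the sets of bundles containing $i$ and $i'$ share $a$, so they are nested. By the choice of $i$, every bundle of $\mathcal C$ containing $i$ also contains $i'$. Such a bundle contains $a$, and hence equals $a$. Coordinate $i$ of the relation now forces the coefficient of $a$ to vanish, a contradiction.
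\end{proof}

The idea of the next theorem is as follows. A process of size $R$ rarely has noise larger than $R^{3/4}$. Items whose dual price is constant over that range affect $g$ linearly, so they contribute nothing in expectation. Every other item must almost exactly sell out if the planning loss is small. By Lemma~\ref{lem:indep}, this determines the sales of each bundle of those items to within $O(R^{3/4})$. All good policies therefore share most of their noise, and what remains is a problem of the same form and of size $O(R^{3/4})$.

To run this recursion, we state the theorem abstractly. Fix a finite set $\cL\subset[0,1]^n$. A \emph{datum} consists of a set $I\subseteq[n]$, a nonempty set $\cK\subseteq\cL$, numbers $(h_\Lambda)_{\Lambda\in\cK}$ and a vector $b\in\R^I$. It defines
\[
g(z)=\min_{\Lambda\in\cK}(h_\Lambda-\Lambda_I\cdot z),\qquad z\in\R^I.
\]
Given a sales process on $\cB_I$, call a random variable $\ell\in[0,\infty]$ \emph{admissible} if, almost surely and for all $\Lambda\in\cK$,
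\begin{equation}\label{eq:adm}
\sum_{i\in I}\big[\Lambda_i(b_i-D_i)^++(1-\Lambda_i)(D_i-b_i)^+\big]\le\ell+h_\Lambda-\Lambda_I\cdot Z-g(Z).
\end{equation}

\begin{theorem}\label{thm:inv}
Let $\cB$ be laminar and $\varepsilon\in(0,1)$. There is a constant $\Gamma$, depending only on $\cB$, $\cL$ and $\varepsilon$, with the following property. For every datum and every $R\ge1$, there is a number $H$ such that
\begin{equation}\label{eq:inv}
|\E g(Z)-H|\le\Gamma+\varepsilon\,\E\min(\ell,R^{3/4})
\end{equation}
for every sales process on $\cB_I$ of size $R$ and every admissible $\ell$.
\end{theorem}

\begin{proof}
Constants in this proof depend only on $\cB$, $\cL$ and $\varepsilon$. Let $\Delta$ be the least nonzero value of $|\Lambda_i-\Lambda'_i|$ over $\Lambda,\Lambda'\in\cL$ and $i\in[n]$, or $1$ if there is none. By Lemma~\ref{lem:indep}, for each $J\subseteq[n]$ we can fix linear forms $\xi_a$ on $\R^J$, for $a\in\cB_J$, with $\xi_a(a')=\one\{a=a'\}$ on $\cB_J$. Choose $\kappa\ge1$ so that all these forms satisfy $|\xi_a(x)|\le\kappa$ whenever $\|x\|\le1+3n/\Delta$. Put
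\[
\rho=R^{3/4},\qquad R'=2\kappa|\cB|\rho,\qquad\rho'=(R')^{3/4}.
\]
Choose $R_*\ge1$ so that every $R>R_*$ satisfies
\begin{equation}\label{eq:Rstar}
R'\le R/2,\qquad\varepsilon\rho'+R^{7/10}\le\varepsilon\rho.
\end{equation}
We prove \eqref{eq:inv} with a constant $\Gamma(R)$, by induction on the number of iterations of $R\mapsto R'$ needed to reach $[1,R_*]$. For $R\le R_*$, take $H=g(0)$ and $\Gamma(R)=C\sqrt{R_*}$, using \eqref{eq:moments}. Now let $R>R_*$.

\emph{Step 1: the items that matter.} Define
\[
\cK'=\{\Lambda\in\cK:h_\Lambda\le g(0)+\rho\},\qquad
J=\{i\in I:\Lambda_i\text{ is not constant on }\cK'\}.
\]
Let $\bar\Lambda$ be the common value of $\Lambda_{I\setminus J}$ on $\cK'$, and let $g_J(z)=\min_{\Lambda\in\cK'}(h_\Lambda-\Lambda_J\cdot z)$ for $z\in\R^J$. These objects depend only on the datum and $R$. Let
\[
F=\{\ell>\rho\}\cup\{\|Z\|>\rho\}.
\]
Outside $F$, we have $|(\Lambda-\Lambda')_I\cdot Z|\le\rho$ for all $\Lambda,\Lambda'\in\cK$. The minimum defining $g(Z)$ is therefore attained in $\cK'$, and
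\begin{equation}\label{eq:reduce}
g(Z)=g_J(Z_J)-\bar\Lambda\cdot Z_{I\setminus J}\qquad\text{outside }F.
\end{equation}
For the same reason, outside $F$ the right side of \eqref{eq:adm} is at most $3\rho$ for every $\Lambda\in\cK'$. For $i\in J$, some $\Lambda\in\cK'$ has $\Lambda_i\ge\Delta$, and some has $1-\Lambda_i\ge\Delta$. Hence
\begin{equation}\label{eq:sellout}
|D_i-b_i|\le3\rho/\Delta\qquad\text{for all }i\in J,\text{ outside }F.
\end{equation}

\emph{Step 2: the shared noise.} Add together the counting processes of bundles that have the same nonempty intersection with $J$. This gives a sales process $(N_a,S_a)_{a\in\cB_J}$ of size $R$, with $\sum_aN_aa=D_J$ and $\sum_aS_aa=D_J-Z_J$. Outside $F$, \eqref{eq:sellout} and the choice of $\kappa$ give $|S_a-\xi_a(b_J)|\le\kappa\rho$. Define
\[
q_a=\min\{R,\,(\xi_a(b_J)-\kappa\rho)^+\}.
\]
These numbers also depend only on the datum and $R$. Since $0\le S_a\le R$, we have $q_a\le S_a\le q_a+2\kappa\rho$ outside $F$.

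Apply Lemma~\ref{lem:split} with these $q_a$ and $R'$. Write $D',Z'$ for the vectors of the new sales process, and put $\zeta=\sum_a(\Pi_a-q_a)a$. By part (iii) of that lemma,
\begin{equation}\label{eq:split}
Z_J=\zeta+Z',\qquad D_J=\sum_a\Pi_aa+D'\qquad\text{outside }F.
\end{equation}
Let $\Xi=g(Z)+\bar\Lambda\cdot Z_{I\setminus J}-g_J(\zeta+Z')$. By \eqref{eq:reduce} and \eqref{eq:split}, $\Xi$ vanishes outside $F$. Since $g_J(0)=g(0)$, we always have $|\Xi|\le2\|Z\|+\|\zeta\|+\|Z'\|$. The fourth moment bounds give $\E\,\Xi^4\le CR^2$ and $\PP(\|Z\|>\rho)\le C/R$. Now use $\E Z=0$ and the inequality $|\Xi|\le R^{7/10}\one_F+\Xi^4R^{-21/10}$. We obtain
\begin{equation}\label{eq:step}
|\E g(Z)-\E g_J(\zeta+Z')|\le R^{7/10}\,\PP(\ell>\rho)+CR^{-1/10}.
\end{equation}

\emph{Step 3: the smaller problem.} Condition on $\Pi=k$, which fixes $\zeta$. By Lemma~\ref{lem:split}(ii), $N'$ is still a sales process on $\cB_J$ of size $R'$. Consider the datum
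\[
J,\qquad\cK',\qquad h'_\Lambda=h_\Lambda-\Lambda_J\cdot\zeta,\qquad b'=b_J-\sum_ak_aa,
\]
whose function is $z\mapsto g_J(\zeta+z)$. Set $\ell'=\ell$ outside $F$ and $\ell'=\infty$ on $F$. Outside $F$, \eqref{eq:reduce} and \eqref{eq:split} give $b'-D'=(b-D)_J$ and
\[
h'_\Lambda-\Lambda_J\cdot Z'-g_J(\zeta+Z')=h_\Lambda-\Lambda_I\cdot Z-g(Z)\qquad(\Lambda\in\cK').
\]
The summands in \eqref{eq:adm} are nonnegative, so $\ell'$ is admissible for the new datum. By induction there is a number $H_k$, which does not depend on the process, such that
\[
\big|\E[g_J(\zeta+Z')\mid\Pi=k]-H_k\big|\le\Gamma(R')+\varepsilon\,\E[\min(\ell',\rho')\mid\Pi=k].
\]
Define $H=\sum_k\PP(\Pi=k)H_k$. The series converges: the induction hypothesis, applied to the zero process with infinite loss, shows that $|H_k-g_J(\zeta)|$ is bounded in $k$. By Lemma~\ref{lem:split}(i), $H$ depends only on the original datum and $R$.

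When $\ell>\rho$, both $\min(\ell',\rho')$ and $\min(\ell,\rho')$ equal $\rho'$. These two variables can thus differ only when $\|Z\|>\rho$, and their expectations differ by at most $C\rho'/R\le CR^{-1/4}$. Averaging over $k$ and adding \eqref{eq:step} gives
\[
|\E g(Z)-H|\le\Gamma(R')+CR^{-1/10}+\E\big[\varepsilon\min(\ell,\rho')+R^{7/10}\one\{\ell>\rho\}\big].
\]
By \eqref{eq:Rstar}, the expression in brackets is at most $\varepsilon\min(\ell,\rho)$. The induction is complete with $\Gamma(R)=\Gamma(R')+CR^{-1/10}$. Each iteration at least halves $R$, so the increments are dominated by a geometric series, and $\Gamma(R)$ is bounded.
\end{proof}

\subsection{Upper Bound of Regret}

\begin{theorem}\label{thm:upper}
For every market with a laminar catalog, there are $C,\delta_0>0$ such that the following hold for all $T\ge2$, all stocks and all rates with values in $[\lmin,\lmax]$.
\begin{enumerate}
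\item[\textup{(i)}] Algorithm~\ref{alg} has $\Reg_T\le C(\log T+B)$. In particular, its regret is $O(\log T)$ in each of the cases \textup{(F1)--(F3)}.
\item[\textup{(ii)}] If it is run with $\hat P=P$ and $\rad_e=0$, it has $\Reg_T\le C(1+B)$.
\item[\textup{(iii)}] For the same stock, two sets of rate functions with the same totals $\nu_0$ have values of $\OPT$ that differ by at most $C$.
\item[\textup{(iv)}] For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that every policy that loses no booked order satisfies $|\Reg_T-\E\ell|\le\varepsilon\,\E\ell+C_\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\cL$ from Lemma~\ref{lem:lp}(ii). Use the datum with $I=[n]$, $\cK=\cL$, the actual stock $b$, and
\[
h_\Lambda=\Lambda\cdot b+\sum_j\nu_{0,j}\max_{e\in\cE_j}(r_e-\Lambda\cdot A_e).
\]
By \eqref{eq:dual}, its function is $g(z)=V(b-z,\nu_0)$. For any policy, $h_\Lambda\ge\Lambda\cdot b+r\cdot Y-\Lambda\cdot AY$ and $D=AY+Z$. Its planning loss therefore satisfies
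\[
\ell+h_\Lambda-\Lambda\cdot Z-g(Z)=h_\Lambda-\Lambda\cdot Z-r\cdot Y+\|(D-b)^+\|\ge\Lambda\cdot(b-D)+\|(D-b)^+\|.
\]
The last expression is the left side of \eqref{eq:adm}, so $\ell$ is admissible. Apply Theorem~\ref{thm:inv} with $R=\max(1,\|\nu_0\|)$. It gives a number $H$, depending only on the market, $\varepsilon$, $b$ and $\nu_0$, such that every policy satisfies
\begin{equation}\label{eq:sandwich}
H-\Gamma-(1+\varepsilon)\E\ell\le\E[g(Z)-\ell]\le H+\Gamma-(1-\varepsilon)\E\ell.
\end{equation}
By Lemma~\ref{lem:rev}, $\OPT\le H+\Gamma$, and every policy has $\Reg_T\le2\Gamma+2\E\ell$. With $\varepsilon=1/2$, Theorem~\ref{thm:loss} gives (i) and (ii).

With known $P$ and rates, Theorem~\ref{thm:loss} provides a policy with $\E\ell\le C$. Hence $|\OPT-H|\le\Gamma+2C$. Since $H$ depends on the rates only through $\nu_0$, this proves (iii). Combining it with \eqref{eq:sandwich} and the equality case of Lemma~\ref{lem:rev} proves (iv).
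\end{proof}

The order $\log T$ in (i) cannot be improved in general, since ample stock gives an ordinary bandit problem \cite{LR}. Part (iv) plays the role of the bandit identity that expresses regret as a sum of gaps times expected numbers of pulls.

In the model of \cite{BCKZ}, the platform never has to refuse an order for an item in stock. Each item has one price there, so filling every such order earns at least as much as any booking rule with the same offers. The bookings of Algorithm~\ref{alg} can then be kept as internal records only.

\section{Non-laminar Catalogs}\label{sec:nonlaminar}

If the catalog is not laminar, two offers can have the same mean demand and revenue but different correlations between two items. In the market below, correlation helps when the orders for both items are above their means, or both below, and it hurts otherwise. A learner cannot reliably tell which case holds, because its uncertainty about the means is as large as the fluctuations. The example in \cite{LWZ} also turns on second moments, but there the low-variance offer is preferable throughout. Constants in this section are absolute.

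\subsection{Market Description}

Number the items so that $\cB$ contains bundles $a_1,a_2,a_{12}$ that meet $\{1,2\}$ in $\{1\}$, $\{2\}$ and $\{1,2\}$. Items $1$ and $2$ have stock $\lfloor3T/4\rfloor$, and all others have stock $6T$. There are two types, and we consider two rate profiles with the same totals:
\begin{itemize}
\item \emph{switching}: $(\lambda_1,\lambda_2)=(1,2)$ before time $T/2$, and $(2,1)$ afterwards;
\item \emph{stationary}: $(\lambda_1,\lambda_2)=(3/2,3/2)$.
\end{itemize}
Type $2$ has one offer. Type $1$ has a \emph{plain} offer, a \emph{joint} offer, and four \emph{corrective} offers indexed by $s\in\{\pm1\}^2$. Every menu lists the three bundles. The prices of $a_1,a_2,a_{12}$ are $1/2,1/2,1$, except that corrective offer $s$ prices $a_2$ at
\[
\frac{15-3s_1+s_2}{32+8s_2}\in\Big[\frac{13}{40},\frac{17}{24}\Big].
\]

Let $\theta\in[0,1/16]$ and $\eta\in(0,1/16]$. Each customer carries an independent hidden mark that determines her response to every offer. A customer of type $2$ orders $a_1$, $a_2$ or nothing with probabilities $1/4+\theta$, $1/4$ and $1/2-\theta$. The marks of type $1$ are as follows.

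\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Probability & Usual order & Exception\\ \hline
$3/16-\theta-\eta$ & $a_1$ & none\\
$3/16-\eta$ & $a_2$ & none\\
$3/8+\theta$ & nothing & none\\
$\eta$ & $a_1$ & $a_{12}$ under the joint offer\\
$\eta$ & $a_2$ & nothing under the joint offer\\
$1/16$ for each $i=1,2$ & $a_i$ & nothing under a corrective offer with $s_i=-1$\\
$1/16$ for each $i=1,2$ & nothing & $a_i$ under a corrective offer with $s_i=1$\\ \hline
\end{tabular}
\end{center}

All vectors below have two coordinates, for items $1$ and $2$. The plain and joint offers both have mean demand $(1/4-\theta,1/4)$, and they have the same mean order value. Compared with them, corrective offer $s$ adds $s/16$ to the mean demand and $(s_1+s_2-1)/128$ to the mean order value.

Fix a policy. Let $\chi_t$ indicate that the joint offer is in force at time $t$. Let $Y_s$ be the integral of $\lambda_1$ over the times at which corrective offer $s$ is in force. Let $O_t$ count the units ordered by time $t$, whether filled or not, and let $W_t$ be $O_t$ minus its compensator. The two types have equal totals, so $\theta$ cancels over the whole horizon:
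\begin{equation}\label{eq:orders}
O_T=\frac{3T}4(1,1)+W_T+\frac1{16}\sum_sY_s\,s,\qquad
\E[\text{order value}]=\frac{3T}4+\E\sum_sY_s\frac{s_1+s_2-1}{128}.
\end{equation}

We use two more martingales, built from the same marks. The process $\tilde W$ is the compensated order count when corrective offers are replaced by the plain offer and $\chi$ is kept. The process $W^0$ is the compensated order count when type $1$ always sees the plain offer. The coordinates of $W^0$ are independent compensated Poisson processes, whose laws depend on neither the policy nor $\eta$. Counting the marks on which the processes differ gives
\begin{equation}\label{eq:coupling}
\E\|\tilde W_t-W^0_t\|_2^2\le3\eta T,\qquad
\E\|W_T-\tilde W_T\|_2^2=\frac18\E\sum_sY_s.
\end{equation}

\subsection{Expected Revenue}

Let $\varphi_\sigma$ be the centered normal density with variance $\sigma^2$. Define
\[
\sigma_t^2=1+\int_t^T\Big(\frac32+\theta(\lambda_2-\lambda_1)\Big),\qquad
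\phi_t(z)=\varphi_{\sigma_t}(z_1-z_2)-\varphi_{\sigma_t}(z_1+z_2).
\]
The sign of $\phi_t(z)$ is that of $z_1z_2$. We have $\sigma_t^2\ge1+T-t$, and $\sigma_0^2=1+3T/2$ for both profiles. Put $Q_T=3T/4-\sigma_0\sqrt{2/\pi}/8$.

\begin{lemma}\label{lem:value}
There is a constant $C$ such that, with $\err=C(\eta^{5/4}\sqrt T+T^{1/3})$, the following hold for both profiles:
\begin{align}
\OPT&\ge Q_T+\frac\eta8\,\E\int_0^T\lambda_1(t)\,\phi_t(W^0_t)^+\,dt-\err,\label{eq:optlow}\\
\Rev&\le Q_T+\frac\eta8\,\E\int_0^T\lambda_1(t)\,\chi_t\,\phi_t(W^0_t)\,dt+\err
\quad\text{for every policy with }\Reg_T\le\sqrt T.\label{eq:revup}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: the final imbalance.} The martingales $X^\pm_t=\tilde W_{t,1}\pm\tilde W_{t,2}$ have jumps of size at most $2$, at total rate at most $3$. Their predictable variances grow at rates
\[
\tfrac32+\theta(\lambda_2-\lambda_1)\pm2\eta\lambda_1\chi_t.
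\]
Let $\psi(t,x)=\E|x+\sigma_tG|$, where $G$ is standard normal. Then
\[
\psi_{xx}=2\varphi_{\sigma_t},\qquad|\psi_{xxx}|\le\sigma_t^{-2},\qquad
\partial_t\psi=-\tfrac12\big(\tfrac32+\theta(\lambda_2-\lambda_1)\big)\psi_{xx},
\]
and $\psi(T,x)$ is within $1$ of $|x|$. Apply Dynkin's formula to $\psi(t,X_t^\pm)$, and expand each jump to second order. The remainder is $O(\int_0^T\sigma_t^{-2}dt)$, so
\[
\E|X_T^\pm|=\psi(0,0)\pm2\eta\,\E\int_0^T\lambda_1\chi_t\,\varphi_{\sigma_t}(X_t^\pm)\,dt+O(\log T).
\]
Since $\|z\|_\infty=(|z_1+z_2|+|z_1-z_2|)/2$, it follows that
\begin{equation}\label{eq:imbalance}
\frac{3T}4-\frac18\E\|\tilde W_T\|_\infty=Q_T+\frac\eta8\,\E\int_0^T\lambda_1\chi_t\,\phi_t(\tilde W_t)\,dt+O(\log T).
\end{equation}
Next, $|\varphi_\sigma(x)-\varphi_\sigma(x')|\le\min(\sigma^{-1},|x-x'|\sigma^{-2})\le|x-x'|^{1/2}\sigma^{-3/2}$. With \eqref{eq:coupling}, this gives
\begin{equation}\label{eq:replace}
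\E\int_0^T|\phi_t(\tilde W_t)-\phi_t(W_t^0)|\,dt\le C(\eta T)^{1/4}\int_0^T(T-t)^{-3/4}dt\le C\eta^{1/4}\sqrt T.
\end{equation}

\emph{Step 2: a policy that knows $\theta$.} Consider the rule that uses the joint offer when $\phi_t(W_{t-})>0$, and the plain offer otherwise. Let $\tilde W$ be the process obtained by following this rule up to time $T$. The policy follows the rule up to $T'=T-T^{2/3}$, and it always fills every order that it can.

Suppose $\|W_{T'}\|_\infty\le T^{2/3}/16$. The square $[-1,1]^2$ is the convex hull of the vectors $s$, so there are $Y_s\ge0$ with
\[
\frac1{16}\sum_sY_s\,s=-W_{T'},\qquad\sum_sY_s=16\|W_{T'}\|_\infty.
\]
As $\lambda_1\ge1$, the policy can carry out these corrections after $T'$. It uses the plain offer for the rest of the time. If $\|W_{T'}\|_\infty>T^{2/3}/16$, it makes no correction.

By the second moment, the latter event contributes $O(T^{1/3})$ to $\E\|W_{T'}\|$. Also, $\E\|W_T-W_{T'}\|=O(T^{1/3})$. Hence \eqref{eq:orders} shows that the expected order value is $3T/4-\E\|W_{T'}\|_\infty/8+O(T^{1/3})$, and that the expected excess of $O_T$ over the stock is $O(T^{1/3})$. As in Lemma~\ref{lem:rev}, this excess bounds the revenue lost for lack of item $1$ or $2$. Other items can run out only after $6T$ arrivals, which costs $O(1)$ in expectation.

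By Jensen's inequality, $\E\|W_{T'}\|_\infty\le\E\|\tilde W_T\|_\infty$. The rule has $\chi_t\phi_t(\tilde W_t)=\phi_t(\tilde W_t)^+$ for almost all $t$. Thus \eqref{eq:imbalance} and \eqref{eq:replace} give \eqref{eq:optlow}.

\emph{Step 3: an arbitrary policy.} Let $v$ be any random vector with $\|v\|\le1$, and put $\Lambda=((1,1)+v)/8\in[0,1/4]^2$. The price of every order is at least the value of its units of items $1$ and $2$ at prices $\Lambda$. At least $O_{T,i}-3T/4$ ordered units of item $i$ go unfilled. The value of the unfilled orders is therefore at least $\Lambda\cdot(O_T-\frac{3T}4(1,1))$. Using \eqref{eq:orders} and $\E W_T=0$, we get
\begin{equation}\label{eq:weak}
\Rev\le\frac{3T}4-\frac18\E[v\cdot W_T]-\frac1{128}\E\sum_sY_s(1+v\cdot s).
\end{equation}
If $\Reg_T\le\sqrt T$, then $\Rev\ge3T/4-C\sqrt T$ by \eqref{eq:optlow}. Taking $v=0$ gives $\E\sum_sY_s\le C\sqrt T$, so $\E\|W_T-\tilde W_T\|\le CT^{1/4}$ by \eqref{eq:coupling}. Now choose $v$ with $v\cdot W_T=\|W_T\|_\infty$. Since $1+v\cdot s\ge0$, \eqref{eq:weak} yields
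\[
\Rev\le\frac{3T}4-\frac18\E\|\tilde W_T\|_\infty+CT^{1/4}.
\]
Then \eqref{eq:revup} follows from \eqref{eq:imbalance} and \eqref{eq:replace}.
\end{proof}

\subsection{Lower Bound of Regret}

\begin{theorem}\label{thm:lower}
There are absolute constants $\eta,c>0$ such that, for every non-laminar catalog, the markets above have the following properties.
\begin{enumerate}
\item[\textup{(i)}] Under the switching profile, every algorithm that knows all the data except $\theta$ satisfies
\[
\limsup_{T\to\infty}\frac{\Reg_T(\theta)}{\sqrt T}\ge c\qquad\text{for Lebesgue-almost every }\theta\in[0,1/16].
\]
\item[\textup{(ii)}] For $\theta=0$ and all large $T$, the value of $\OPT$ under the switching profile exceeds its value under the stationary profile by at least $c\sqrt T$.
\end{enumerate}
\end{theorem}

\begin{proof}
The constants $c_1,\dots,c_5$ below are positive and do not depend on $\eta$.

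(i) Take $\theta$ and $\theta'=\theta+T^{-1/2}$, both in $[0,1/16]$. Primes denote quantities computed under $\theta'$. Both problems have the same stock and rates, so $\chi_t$ is the same function of the marked arrivals and the seed in both. For $t\le T/2$, the compensator used in $W^0_{t,1}$ is $(3/4+\theta)t$. On a given sample path, therefore,
\[
W^{0\prime}_t=W^0_t-(t/\sqrt T,\,0).
\]
For $t\in[T/4,T/2]$, define the event
\[
F_t=\big\{W^0_{t,1}\in[\sqrt T/16,\sqrt T/8],\ \ W^0_{t,2}\in[\sqrt T,2\sqrt T]\big\}.
\]
By the Berry--Esseen theorem, $\PP(F_t)\ge c_1$ for all large $T$, uniformly in $t$ and $\theta$. On $F_t$ we have $W^{0\prime}_{t,1}\in[-\sqrt T/2,-\sqrt T/8]$. Under either parameter, $\sigma_t^2\in[T/2,2T]$. Scaling by $\sqrt T$ and compactness give
\[
\phi_t(W_t^0)\ge c_2/\sqrt T,\qquad\phi'_t(W_t^{0\prime})\le-c_2/\sqrt T\qquad\text{on }F_t.
\]

For Poisson processes with intensity measures $\mu$ and $\mu'$, the likelihood ratio satisfies $\E'(d\PP/d\PP')^2=\exp\int(d\mu/d\mu'-1)^2d\mu'$. Here four mark probabilities change. Each changes by $T^{-1/2}$ and is at least $1/16$, and each type has $3T/2$ expected arrivals. The second moment is thus at most $\exp(96)$. By the Cauchy--Schwarz inequality, $\PP'(F)\ge\exp(-96)\,\PP(F)^2$ for every event $F$. One of $F_t\cap\{\chi_t=0\}$ and $F_t\cap\{\chi_t=1\}$ has $\PP$-probability at least $c_1/2$, so
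\[
\PP(F_t,\ \chi_t=0)+\PP'(F_t,\ \chi_t=1)\ge c_3.
\]

Subtract \eqref{eq:revup} from \eqref{eq:optlow} for each parameter. The integrand $\phi_t^+-\chi_t\phi_t$ is nonnegative. It is at least $c_2/\sqrt T$ on the first event above under $\theta$, and on the second under $\theta'$. Integrate over $t\in[T/4,T/2]$. Either one of the two regrets exceeds $\sqrt T$, or
\[
\Reg_T(\theta)+\Reg_T(\theta')\ge c_4\eta\sqrt T-4\,\err.
\]
For sufficiently small fixed $\eta$, there are thus $c>0$ and $T_0$ such that
\begin{equation}\label{eq:pair}
\max\{\Reg_T(\theta),\,\Reg_T(\theta+T^{-1/2})\}\ge c\sqrt T
\qquad\text{for }T\ge T_0,\ \ 0\le\theta\le\tfrac1{16}-T^{-1/2}.
\end{equation}

We now pass from pairs to fixed parameters, in the spirit of Le Cam's theorem that superefficiency occurs only on null sets \cite{LeCam}. For $k\ge T_0$, let $U_k$ be the set of $\theta$ with $\Reg_T(\theta)<c\sqrt T$ for all $T\ge k$. It is measurable, since revenue is bounded and the law of the marked arrivals is continuous in $\theta$ in total variation. By Steinhaus's theorem, the difference set of a set of positive measure contains a neighborhood of zero. If $U_k$ had positive measure, it would contain two points at distance $T^{-1/2}$ for some $T\ge k$, contrary to \eqref{eq:pair}. Hence $\bigcup_kU_k$ is a null set, which proves (i).

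(ii) When $\theta=0$, both $\sigma_t$ and the law of $W^0$ are the same for the two profiles. Apply \eqref{eq:optlow} to the switching profile, and \eqref{eq:revup} to nearly optimal policies for the stationary one. The difference of the optimal values is at least
\begin{equation}\label{eq:gap}
\frac\eta{16}\Big(\int_{T/2}^T-\int_0^{T/2}\Big)\E\,\phi_t(W_t^0)^+\,dt-2\,\err.
\end{equation}
Let $G^+$ and $G^-$ be independent Brownian motions with variance rate $3/2$, and let $\varsigma_x^2=3(1-x)/2$. For $0\le x<1$, the central limit theorem gives
\[
\sqrt T\,\E\,\phi_{xT}(W^0_{xT})^+\longrightarrow f(x):=\E\big(\varphi_{\varsigma_x}(G_x^-)-\varphi_{\varsigma_x}(G_x^+)\big)^+,
\]
and the left side is at most $(1-x)^{-1/2}$. Each $\varphi_{\varsigma_x}(G_x^\pm)$ is a martingale in $x$, so $f$ is nondecreasing. It is also continuous, with $f(0)=0<f(1/2)$. Therefore $c_5:=\int_{1/2}^1f-\int_0^{1/2}f$ is positive. By dominated convergence, \eqref{eq:gap} equals $(c_5\eta/16-O(\eta^{5/4})+o(1))\sqrt T$. Fixing $\eta$ small enough for both parts, and then $c$, completes the proof.
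\end{proof}

\begin{corollary}\label{cor:dichotomy}
In the model of Section~\ref{sec:background}, the following are equivalent for a catalog $\cB$.
\begin{enumerate}
\item[\textup{(a)}] $\cB$ is laminar.
\item[\textup{(b)}] One learning algorithm has regret $O(\log T)$ on every market with catalog $\cB$, uniformly in the stock and the rates.
\item[\textup{(c)}] One learning algorithm has regret $o(\sqrt T)$ along every scaling of every such market.
\item[\textup{(d)}] On every such market, replacing the rates by their time averages changes $\OPT$ by $O(1)$, uniformly in the horizon, the stock and the rates.
\item[\textup{(e)}] Along every scaling of every such market, this replacement changes $\OPT$ by $o(\sqrt T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:upper}, (a) implies (b) and (d). These imply (c) and (e), respectively. By Theorem~\ref{thm:lower}, (c) and (e) both fail when (a) fails.
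\end{proof}

\section{Conclusion}\label{sec:conclusion}

For Poisson rates bounded above and away from zero, the cost of learning and the effect of non-stationarity have a common source. On a laminar catalog, the requirement to sell out the scarce items nearly determines the law of the noise that affects revenue. Learning then costs $O(\log T)$, and a single stationary segment gives the optimal revenue up to a constant. The policy itself still needs a forecast of the remaining arrivals. On any other catalog, there are markets in which a policy can steer the correlation of that noise. Doing so is worth order $\sqrt T$, its value depends on when each type arrives, and a learner cannot capture all of it.

\section{Future Work}\label{sec:future}

Our bundles contain at most one unit of each item. With multi-unit orders, the example in \cite{LWZ} shows that ties must sometimes be broken by variance, and we do not classify that case. Our hard markets use both exact ties and non-stationary rates, so the classification for scalings with constant rates may be different.

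The constants $C$ and $\delta_0$ depend on the conditioning of the LP. Some dependence on $P$ is unavoidable, because the worst-case regret is of order at least $\sqrt T$, but we have not found the sharp dependence. It would also be useful to obtain Theorem~\ref{thm:upper} with gradient updates in place of LP solves, as in \cite{BCKZ,LZ}. By part (iv), it is enough to bound the planning loss of such a method.

\appendix
\section{Notations}\label{app:notation}

\begin{center}
\begin{tabular}{r|l}
$n,\ m,\ T,\ b$ & numbers of items and types, horizon, stock\\
$\cB,\ \cB_I$ & catalog, and its nonempty intersections with $I$\\
$\cE_j,\ K$ & actions for type $j$, total number of actions\\
$P_{ea},\ r_e,\ A_e$ & booking probability, mean price and mean consumption of action $e$\\
$\lambda_j(t),\ \nu_t$ & arrival rate, expected arrivals after time $t$\\
$\Phi,\ V,\ \cL$ & offline objective, offline value, finite set of dual prices\\
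$Y,\ D,\ Z$ & plan followed, units booked, noise $D-AY$\\
$g,\ \ell$ & offline value as a function of the noise, planning loss\\
$B$ & expected number of poor forecasts
\end{tabular}
\end{center}

\end{document}
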